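# A SHORT PROOF OF THE CONVERGENCE THEOREMS FOR BREGMAN'S RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

Bregman [1] showed that, for a function $D$ satisfying conditions I–VI below, every limit point of a sequence of cyclic $D$-projections onto finitely many closed convex sets belongs to all the sets. In his final theorem he showed that, when $D$ comes from a strictly convex function $f$ and also satisfies condition VII, a modified process converges to the minimum of $f$ under linear inequalities. This is the one theorem of [1] with a long proof, and it has been proved again and generalized in [2–8].

We derive it by making three substitutions in a single identity. The argument needs neither a limiting form of complementary slackness nor a separate estimate for the convergence of the whole sequence. All four theorems of [1] are proved from the beginning, with their original hypotheses and numbers. For Theorems 1–3 we only shorten Bregman's reasoning. The substantial simplification is in Theorem 4, and Note 1 compares it with earlier work.

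## 1. Common points of convex sets

Let $A_i$, $i\in I$, be closed convex sets in a linear topological space, let $R$ be their intersection, and let $S$ be a convex set which meets $R$. As in the proofs of [1], a limit point of a sequence is the limit of a subsequence, and "compact" has the relative sense. Thus compactness passes to subsets, and in the Euclidean space $E^p$ it means boundedness.

The conditions imposed in [1] on a function $D$ on $S\times S$ are the following.

I. $D(x,y)\geqslant 0$, with equality exactly when $x=y$.

II. For $y\in S$ and $i\in I$, the function $D(\cdot,y)$ attains its minimum over $A_i\cap S$ at a point $P_iy$, the $D$-projection of $y$.

III. The function $G(z)=D(z,y)-D(z,P_iy)$ is convex on $A_i\cap S$.

IV. For $y,z\in S$ we have $D(y+t(z-y),y)=o(t)$ as $t\downarrow 0$.

V. For $z\in R\cap S$ and real $L$, the set $\{x\in S \mid D(z,x)\leqslant L\}$ is compact.

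VI. If $D(x^n,y^n)\to0$, $y^n\to y^*\in\bar S$ and the set $\{x^n\}$ is compact, then $x^n\to y^*$.

A *relaxation sequence* is given by $x^0\in S$ and $x^{n+1}=P_{i_n}x^n$. The sequence of indices $i_n$ is its *control*. The control is *cyclic* if $I=\{1,\dots,m\}$ and $i_n\equiv n+1 \pmod m$.

The first lemma and the idea of its proof are Bregman's.

**Lemma 1**

If $y\in S$ and $z\in A_i\cap S$, then $D(P_iy,y)\leqslant D(z,y)-D(z,P_iy)$.

*Proof.* Put $q=P_iy$ and $z_t=q+t(z-q)$, where $0<t\leqslant1$. Since $G(q)=D(q,y)\leqslant D(z_t,y)$, conditions III and IV give

$$t\,(G(z)-G(q))\geqslant G(z_t)-G(q)\geqslant -D(z_t,q)=o(t).$$

Hence $G(z)\geqslant G(q)$, which is the assertion.

The second lemma does not mention projections, so it will also serve for the modified process of Section 2.

**Lemma 2**

Let $x^n\in S$ and $z\in R\cap S$, and suppose that numbers $e_n$ satisfy

$$D(z,x^n)\leqslant e_n,\qquad D(x^{n+1},x^n)\leqslant e_n-e_{n+1}.$$

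Then the set $\{x^n\}$ is compact, $D(x^{n+1},x^n)\to0$, and $x^{n_k}\to x^*$ implies $x^{n_k+j}\to x^*$ for each fixed $j\geqslant0$.

*Proof.* The $e_n$ are non-negative and non-increasing. Therefore $D(z,x^n)\leqslant e_0$, so that V applies, and $e_n-e_{n+1}\to0$. The last assertion follows from VI by induction on $j$.

By Lemma 1, every relaxation sequence satisfies these hypotheses with any $z\in R\cap S$ and $e_n=D(z,x^n)$.

**Theorem 1**

Under conditions I–VI, every limit point of a relaxation sequence with cyclic control belongs to $R$.

*Proof.* Let $x^{n_k}\to x^*$. By Lemma 2, any neighbourhood of $x^*$ contains $x^{n_k+1},\dots,x^{n_k+m}$ for large $k$, and so meets every $A_i$. Since the $A_i$ are closed, $x^*\in R$.

**Theorem 2**

Let conditions I–VI hold, let the index set be arbitrary, and at each step let $i_n$ maximize $D(P_ix^n,x^n)$ over $i\in I$. Then every limit point of the relaxation sequence belongs to $R$.

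*Proof.* Let $x^{n_k}\to x^*$, and fix $i\in I$ and $z\in R\cap S$. We have

$$D(P_ix^n,x^n)\leqslant D(x^{n+1},x^n)\to0,\qquad D(z,P_ix^n)\leqslant D(z,x^n)\leqslant D(z,x^0).$$

By V and VI, $P_ix^{n_k}\to x^*$. Hence $x^*\in A_i$.

## 2. Convex programming with linear constraints

Let $S\subset E^p$ be convex. Let $f$ be strictly convex and continuously differentiable on $S$, with gradient $g$, and continuous on $\bar S$. Put

$$D(z,x)=f(z)-f(x)-(g(x),z-x),\qquad z\in\bar S,\quad x\in S.$$

Let $A$ be a matrix with non-zero rows $a_1,\dots,a_m$, let $b\in E^m$, and write $r(x)=Ax-b$. We wish to minimize $f$ over one of the sets

$$R=\{x\in\bar S\mid r(x)=0\}, \tag{2.1}$$

$$R=\{x\in\bar S\mid r(x)\geqslant0\}. \tag{2.2}$$

Throughout this section we retain the assumptions that $R$ meets $S$ and that $D$ satisfies I–VI, and we add the following one.

VII. If $y^n\in S$ and $y^n\to y^*\in\bar S$, then $D(y^*,y^n)\to0$.

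This is condition (2) of [1]. The limit is allowed to lie in $\bar S$, which is how the condition is applied there (in Lemma 3 and Theorem 4) and how it is stated in later work [2, 9].

Suppose that points $x^n\in S$ and vectors $u^n\in E^m$ satisfy $g(x^n)=u^nA$. Denote the value of the Lagrange function by $\varphi_n=f(x^n)-(u^n,r(x^n))$. Since $(g(x^n),z-x^n)=(u^n,r(z)-r(x^n))$, the definition of $D$ becomes

$$f(z)-\varphi_n=D(z,x^n)+(u^n,r(z)),\qquad z\in\bar S. \tag{2.3}$$

Both of the remaining theorems come from this identity.

**Theorem 3**

Let $R$ be the set (2.1), and let the $D$-projections onto the hyperplanes $r_i(x)=0$ map $\operatorname{int}S$ into itself. Suppose that $x^0\in\operatorname{int}S$, that $g(x^0)=u^0A$ for some $u^0$, and that the control is such that $x^n\to x^*\in R$. Then $x^*$ minimizes $f$ over $R$.

*Proof.* The interior point $x^{n+1}$ minimizes $D(\cdot,x^n)$ on a hyperplane with normal $a_{i_n}$, so $g(x^{n+1})-g(x^n)$ is a multiple of $a_{i_n}$. Hence every $g(x^n)$ has the form $u^nA$. For $z\in R$, identity (2.3) and condition VII give

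$$f(x^*)-f(z)=D(x^*,x^n)-D(z,x^n)\leqslant D(x^*,x^n)\to0.$$

Thus $f(x^*)\leqslant f(z)$.

We turn to the set (2.2). Bregman's process starts from $x^0\in\operatorname{int}S$ and $u^0\geqslant0$ with $g(x^0)=u^0A$, and uses the cyclic control. At step $n$, with $i=i_n$, it puts

$$g(x^{n+1})=g(x^n)+\lambda a_i,\qquad u_i^{n+1}=u_i^n+\lambda,\qquad u_j^{n+1}=u_j^n\quad(j\ne i),$$

so that the relation $g(x^n)=u^nA$ is preserved. The number $\lambda$ is chosen as follows:

(a) $\lambda=\theta$ if $r_i(x^n)<0$;

(b) $\lambda=0$ if $r_i(x^n)=0$, or if $r_i(x^n)>0$ and $u_i^n=0$;

(c) $\lambda=\max(\theta,-u_i^n)$ if $r_i(x^n)>0$ and $u_i^n>0$.

Here $\theta$ is found, together with the $D$-projection $y$ of $x^n$ onto the $i$-th hyperplane, from

$$g(y)=g(x^n)+\theta a_i,\qquad r_i(y)=0.$$

As in [1], we study the sequence which this process produces, so its defining equations are understood to be solvable in $S$. The next lemma contains all that we need to know about the three cases.

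**Lemma 3**

For every $n$ we have $u^n\geqslant0$ and, with $i=i_n$,

$$\min\{u_i^{n+1},\,r_i(x^{n+1})\}=0. \tag{2.4}$$

*Proof.* If $g(x)-g(x')=ta_i$, then $r_i(x)-r_i(x')$ has the same sign as $t$. Indeed, both vanish if $x=x'$, and otherwise their product is $D(x,x')+D(x',x)>0$.

Assume that $u^n\geqslant0$. It suffices to prove (2.4), which implies $u^{n+1}\geqslant0$. In case (b) it is immediate. In case (a) the rule of signs, applied to $y$ and $x^n$, gives $\theta>0$. So in both (a) and (c) we have $\lambda=\max(\theta,-u_i^n)$, that is, $\min\{u_i^{n+1},\lambda-\theta\}=0$. By the same rule, applied to $x^{n+1}$ and $y$, the number $r_i(x^{n+1})$ has the sign of $\lambda-\theta$.

**Theorem 4**

Under the assumptions of this section, the sequence $\{x^n\}$ produced by the process (a)–(c) converges to a point which minimizes $f$ over the set (2.2).

*Proof.* 1. Put $z=x^{n+1}$ in (2.3) and subtract the equation $f(x^{n+1})-\varphi_{n+1}=(u^{n+1},r(x^{n+1}))$. With $i=i_n$, Lemma 3 gives

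$$\varphi_{n+1}-\varphi_n=D(x^{n+1},x^n)+u_i^n\,r_i(x^{n+1})\geqslant D(x^{n+1},x^n). \tag{2.5}$$

Next, put any $z\in R$ in (2.3). Since $u^n\geqslant0$ and $r(z)\geqslant 0$,

$$0\leqslant D(z,x^n)\leqslant f(z)-\varphi_n. \tag{2.6}$$

Thus Lemma 2 applies, with $z\in R\cap S$ and $e_n=f(z)-\varphi_n$.

2. Choose multiples $n_k$ of $m$ such that the subsequence $x^{n_k}$ converges, say to $x^*$. For $i=1,\dots,m$ we have $x^{n_k+i}\to x^*$ by Lemma 2. Since $u_i$ is updated only once in a cycle, (2.4) reads

$$\min\{u_i^{n_k+m},\,r_i(x^{n_k+i})\}=0.$$

Hence $r_i(x^*)\geqslant0$, and if $r_i(x^*)>0$ then $u_i^{n_k+m}=0$ for large $k$. In other words, $x^*\in R$ and $(u^{n_k+m},r(x^*))=0$ for large $k$.

3. Put $z=x^*$ in (2.3). For large $k$ we obtain

$$f(x^*)-\varphi_{n_k+m}=D(x^*,x^{n_k+m}),$$

which tends to zero by VII. The sequence $\varphi_n$ is monotone by (2.5), so $\varphi_n\to f(x^*)$. Now (2.6) gives both conclusions:

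$$f(x^*)\leqslant f(z)\quad\text{for all } z\in R,\qquad D(x^*,x^n)\to0.$$

The second means that $x^n\to x^*$, by VI. In detail, $D(\cdot,x^n)$ is continuous on $\bar S$, so there are $w^n\in S$ with $w^n\to x^*$ and $D(w^n,x^n)\to0$. Applied along any convergent subsequence of the bounded sequence $\{x^n\}$, condition VI shows that its limit is $x^*$. This completes the proof.

*Note 1.* The monotonicity of $\varphi_n$, the inequality (2.6) and the vanishing of the multipliers of slack constraints are due to Bregman, and (2.3) is implicit in his formula (2.25). Writing the step as a single formula, and following the multipliers along a subsequence, go back to Censor and Lent [2]. Establishing optimality through limit points is familiar from the analysis of more general dual ascent methods [4–6]. We claim only the shorter route through these ideas, which removes three pieces of work.

(1) There is no separate estimate for the convergence of the whole sequence. In [1] convergence is asserted before optimality, by an appeal to condition (2). The justification given there for that appeal uses the monotonicity of $D(z,x^n)$, which fails for the modified process. For example, take $f(x)=x^2/2$, the constraints $x\geqslant-1$ and $-x\geqslant-1$, and $u^0=(1,1)$. The process moves from the solution $x^0=0$ to $x^1=-1$. The standard complete proof ([2], and [3, Section 6.3]) supplies an additional argument for convergence. Above, we examine just one limit point, chosen at the ends of cycles, and read off convergence and optimality from the same inequality.

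(2) There is no passage to the limit in $(u^n,r(x^n))$, where the $u^n$ are not known to be bounded. We evaluate (2.3) at the limit point, and the corresponding term is then exactly zero for large $k$.

(3) There is no calculation of the step lengths, or of the increment of $\varphi_n$ case by case. The relation (2.4) alone gives the ascent, the feasibility of $x^*$ and complementary slackness.

The proof also uses no conjugate function or duality theorem, and it does not presuppose the existence or uniqueness of a solution. The approach through Dykstra's algorithm [7, 8] has the advantage of covering non-linear constraints, but it uses more convex analysis and, in [8], further assumptions on $f$.

*Note 2.* The same proof covers the almost cyclic controls of [2, 3], in which every index occurs in any $M$ consecutive steps. In step 2, take any convergent subsequence $x^{n_k}$. Replace $n_k+m$ by $n_k+M$, and replace $x^{n_k+i}$ by the last of the points $x^{n_k+1},\dots,x^{n_k+M}$ produced with the index $i$.

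*Note 3.* Theorem 3 does not use the assumption that $R$ meets $S$. Theorem 4 uses it only to supply one $z\in R$ for which the sets in V are bounded, and a point of $R\setminus S$ with this property would serve equally well.

If $R$ contains an interior point $z$ of $S$, then VII can be omitted from Theorem 4, by a standard argument. For small $h$, the inequality $D(z+h,x^n)\geqslant0$ says that

$$(g(x^n),h)\leqslant f(z+h)-f(z)+D(z,x^n).$$

The right-hand side is bounded in $n$ by (2.5) and (2.6). Taking for $h$ small positive and negative multiples of the coordinate vectors, we see that the gradients $g(x^n)$ are bounded. The relation $D(x^*,x^{n_k+m})\to0$ in step 3 then follows from the continuity of $f$.
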